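# Short Runs of the Network Penalty Method over All Cycles

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the network penalty method of Gamble, Conn and Pulleyblank when its exact line search may be made along any cycle. Choosing the steepest cycle can take arbitrarily many steps on a fixed graph with seven edges. Nevertheless, whenever the penalty function is bounded below, O(m log m) steps reach its minimum from any starting flow on a network with m edges. This is best possible up to the logarithm. The cycles are chosen with the help of an optimal solution, and the costs must be non-degenerate, or else ties must be broken by perturbing them. A similar count shows that a polyhedron in standard form with r equations and circuit imbalance κ has monotone circuit diameter O(r log(2rκ)). The best earlier bounds known to us are quadratic in r.

## 1. Introduction

Let A be the incidence matrix of a connected directed graph G with n vertices and m ≥ 2 edges. The minimum cost network flow problem is

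$$\text{(NFP)}\qquad \text{minimize } cx \quad\text{subject to } Ax=b,\ 0\le x\le u .$$

Capacities may be infinite. The penalty methods of Conn [4] and Bartels [1] move the bounds into the objective. For a parameter α > 0 they solve

$$\text{(PP)}\qquad \text{minimize } \Phi_\alpha(x)=\sum_j f_j(x_j)\quad\text{subject to } Ax=b,$$

where

$$f_j(\xi)=c_j\xi+\alpha\max(-\xi,0)+\alpha\max(\xi-u_j,0).$$

If (NFP) has an optimal solution and α is large enough, the two problems have the same optimal solutions.

Gamble, Conn and Pulleyblank [7] turned this into a network algorithm. It sends flow around a cycle for as long as Φ_α decreases, passing any bounds on the way. They restricted it to the fundamental cycles of a basis, and in §5 of their paper they left the effect of allowing all cycles to future work. We take up that question.

Much is known when a step ends at the first bound. Goldberg and Tarjan [8] proved that cancelling minimum mean cycles is strongly polynomial. Karzanov and McCormick [9] gave a polynomial extension to convex costs with a controlled step length. Orlin [12] gave a strongly polynomial primal network simplex rule.

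One may also ask how few steps suffice when the cycles are chosen as well as possible. For steps that end at the first bound, this is the monotone form of the circuit diameter problem. Borgwardt, Finhold and Hemmecke [3] introduced the circuit diameter and conjectured a linear bound. For a system with r equations, Dadush, Koh, Natura and Végh [5] proved a bound of O(r² log(r + κ)), where κ is the circuit imbalance of the matrix (κ = 1 for networks). Natura [10] recently proved O(r² log r) for every matrix. Network flow polytopes do satisfy the linear Hirsch bound [2], but the paths in that theorem are not required to improve a given objective.

An exact line search adds a difficulty. It can overshoot, carrying many edges past their optimal values, and it need not stop at a bound that is tight at the optimum. Our results are the following.

i) With exact line search, the number of steps of the minimum mean cycle rule has no bound in terms of the graph, and it can be exponential in the input length (Theorem 1).

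ii) Suppose that (PP) has a minimum and that no cycle has cost an integer multiple of α. Then O(m log m) exact line searches reach the minimum from any flow. Without capacities, O(m + n log m) suffice (Theorem 2). Almost every starting flow needs m − n + 1. The upper bounds hold for all costs if ties are broken by a perturbation.

iii) For every linear program in standard form that has an optimum, O(r log(2rκ)) monotone circuit steps lead from any vertex to any optimal vertex (Theorem 3). Thus the linear bound conjectured in [3] holds up to a logarithmic factor whenever κ is polynomial in r, and in particular for all totally unimodular matrices.

As in [5] and [10], the runs in ii) and iii) are guided by an optimal solution. They measure the length of the shortest run, and they do not give a faster way to solve (NFP). We have not settled whether the algorithm of [7], restricted to fundamental cycles, has a polynomial pivoting rule.

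Several ingredients come from earlier work. Greedy steps along a conformal decomposition of the distance to the target, combined with proximity, are used in [5]. The weights in Section 5 are those of Wallacher's minimum ratio rule [14]. The observation that an item of data matters only over a polynomial range of scales underlies Orlin's algorithm [11]. The new point is that, apart from a linear number of steps in total, the work at each scale can be made proportional to the number of bounds that matter at that scale.

Section 2 defines the steps and treats the steepest cycle. Section 3 collects properties of cycles that point towards the optimum. The algorithm and its analysis are in Section 4, and general linear programs are considered in Section 5.

We close this section with notation. A *flow* is any x with Ax = b. Edge j has head h(j) and tail t(j), and its column in A has +1 at the head and −1 at the tail. The *bounds* of j are 0 and, if it is finite, u_j. A *cycle* is a cycle of the underlying undirected graph, together with a direction of traversal. Its incidence vector p is +1 on forward edges, −1 on backward edges and 0 elsewhere. We write ‖z‖ for max_j |z_j|, and w(C) for the sum of w_j over the edges of C.

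## 2. Penalty Steps on Arbitrary Cycles

Let x be a flow and let C be a cycle with incidence vector p. The function Θ ↦ Φ_α(x + Θp) is convex and piecewise linear. Each of its slopes has the form cp + iα, where i is an integer with |i| ≤ m. The slope rises by α whenever an edge of C passes one of its bounds, and it changes nowhere else.

The right derivative at 0 is the *slope of C at x*. If this slope σ is negative, a *step on C* replaces x by x + Θp, where Θ > 0 is the least minimizer. The step therefore ends at the ⌈|σ|/α⌉-th bound lying strictly ahead. This is the line search of [7]. The iterates need not be basic solutions.

The most natural choice is the *steepest* cycle, for which the slope divided by the number of edges is least. If each step ended at the first bound, this would be the strongly polynomial method of [8], applied to the network with one edge for each linear piece of f_j.

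**Theorem 1** *For every integer q ≥ 1 there is an instance with five vertices, seven edges, α = 4 and integer data of magnitude O(q), with the following properties. The minimizer of Φ_α is feasible for (NFP). From a suitable basic solution, the steepest cycle rule makes at least 2q steps, and it has no ties in these steps.*

**Proof.** The graph is a version of the bridge network familiar from augmenting path methods [6].

| edge | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| (tail, head) | (1,2) | (4,5) | (1,4) | (2,5) | (2,3) | (3,4) | (5,1) |
| cost | 0 | 0 | 0 | 0 | 0 | 0 | −5 |
| capacity | 4q+2 | 4q+2 | 4q | 4q | 4 | 2 | 8q+4 |

Let x⁰ = (0,0,0,0,0,−1,0) and b = Ax⁰. Then x⁰ is a basic solution. Consider the cycles

$$p^+=(1,1,0,0,1,1,1),\qquad p^-=(0,0,1,1,-1,-1,1).$$

The flow x⁰ + (4q+2)p⁺ + 4qp⁻ is feasible and saturates edges 1 to 4. For y = (0, 5/2, 5/2, 5/2, 5), the reduced costs c_j − y_{h(j)} + y_{t(j)} are −5/2 on these four edges and zero on the others. Since 0 < 5/2 < α, this flow is the unique minimizer of Φ_α.

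We claim that the first 2q steps use p⁺ and p⁻ alternately, each with Θ = 4. If this is true of the earlier steps, then (x₅, x₆) is (0,−1) before an odd step and (4,3) before an even step. All other edges are within their bounds.

The contributions to the slope of a cycle are then as follows.

- The path formed by edges 5 and 6 contributes −4 in one direction and 8 in the other.
- Edge 7 contributes −5 forwards and at least 5 backwards.
- Edges 1 to 4 contribute non-negative amounts, and they contribute zero to the claimed cycle.

Only the claimed cycle receives both negative contributions, and its mean is −9/5. A cycle receiving only that of edge 7 has mean at least −5/3. A cycle receiving only that of the path has mean at least −1. Hence the claimed cycle is the unique steepest one.

Its slope is −9 for 0 < Θ < 1, is −5 for 1 < Θ < 3, is −1 for 3 < Θ < 4, and is positive for Θ > 4. Thus Θ = 4, and the claim follows by induction. □

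## 3. Conforming Cycles

From now on we assume that (PP) has a minimizer x*. We call the costs *non-degenerate* if cp is not an integer multiple of α for any cycle. We assume this as well, until the end of the proof of Theorem 2.

Under this assumption no slope is zero. Hence Φ_α has exactly one minimizer on each line {x + Θp : Θ real}, and at that point some edge of the cycle is at a bound.

By linear programming duality there are vertex numbers y such that π_j = y_{h(j)} − y_{t(j)} is a subgradient of f_j at x*_j for every j. Put

$$g_j(\xi)=f_j(\xi)-f_j(x^*_j)-\pi_j(\xi-x^*_j).$$

Each g_j is convex and non-negative, vanishes at x*_j, and has all its slopes in [−2α, 2α]. Let Z be the set of edges that are at a bound in x*. For a flow x we write

$$d=x-x^*,\qquad \gamma=\Phi_\alpha(x)-\Phi_\alpha(x^*)=\sum_j g_j(x_j),\qquad \psi=\sum_{j\in Z}|d_j| .$$

**Definition:** A cycle C with incidence vector p is *conforming* at x if p_j d_j < 0 for every edge j of C. Its *width* is the minimum of |d_j| over C.

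We need five preliminary statements. The first is the standard flow decomposition theorem [13].

(1) If Az = 0, then z = Σ ω_i p_i for at most m cycles, where ω_i > 0 and every non-zero entry of p_i has the sign of the corresponding entry of z.

(2) If every cycle in such a decomposition contains an edge of a set S, then ‖z‖ ≤ Σ_{j∈S} |z_j|.

(3) Every cycle contains an edge of Z. Hence ‖d‖ ≤ ψ.

(4) Every step has Θ ≤ ‖d‖. A conforming cycle has negative slope, a step on it is at least as long as its width, and such a step does not increase ‖d‖.

(5) Let δ > 0 and H = {j : |d_j| > δ}. Suppose that H becomes a forest after at most k edges are deleted. Let 0 ≤ w_j ≤ W for all j, and suppose that D = Σ_j w_j|d_j| exceeds 2Wm²δ. Then k ≥ 1, and H contains a conforming cycle C whose width ω satisfies

$$\omega\, w(C)\ge \frac{D}{2k}.$$

Statement (2) holds because ‖z‖ ≤ Σ ω_i ≤ Σ_{j∈S} |z_j|. For (3), note that x* is the minimizer on every line through it, and then apply (2).

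To prove (4), consider the terms g_j(x_j + Θp_j) for j in C. Once Θ ≥ ‖d‖, every such edge is moving away from x*_j, so every term is non-decreasing. This gives Θ ≤ ‖d‖. If C is conforming, every term is non-increasing while Θ is less than the width. Since no slope is zero, the slope is negative throughout that range. Finally, d_j and Θp_j have opposite signs on a conforming cycle, so

$$|d_j+\Theta p_j|\le\max(|d_j|,\Theta)\le\|d\|.$$

To prove (5), start with z = −d. As long as H contains a cycle that agrees in sign with z on all its edges, subtract from z the largest multiple ω_i p_i that reverses no sign. Each such cycle C_i is conforming and has width at least ω_i.

Each subtraction removes an edge of C_i from the support of z. It therefore lowers the dimension of the cycle space of the part of that support lying in H. So there are at most k subtractions.

At the end, every cycle in a decomposition of z uses an edge outside H. Hence ‖z‖ ≤ mδ by (2), and

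$$\sum_i\omega_i\,w(C_i)=\sum_j w_j\bigl(|d_j|-|z_j|\bigr)\ge D-Wm^2\delta>D/2 .$$

The largest term on the left gives the required cycle.

## 4. All-Cycles Penalty Algorithm

The algorithm works in rounds, each of which divides ‖d‖ by at least m. Define the *distance* of a bound a of edge j to be |a − x*_j|. Bounds at a much greater distance than ‖d‖ cannot be reached during a round. An edge that stops at a bound of very small distance is nearly correct and can be left alone. Only the bounds at intermediate distances cause repeated work.

A round first removes the cycles that avoid edges with such bounds. This leaves a cycle space of small dimension, in which conforming steps converge quickly. These steps first reduce γ. When γ is small, a step on a wide cycle can no longer carry an edge of Z past its optimal value, and we can reduce ψ.

We now state the **All-Cycles Penalty Algorithm.** It starts from any flow x. The quantities d, γ and ψ always refer to the current flow, while Δ, δ and k are fixed during a round.

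1. If d = 0, stop. Otherwise set Δ = ‖d‖ and δ = Δ/(8m⁵).

   Call an edge *small* whenever |d_j| ≤ δ.

   Call a bound *active* if its distance lies in the interval (δ, 2mΔ]. Call an edge active if it has an active bound. Let k be the number of active edges.

2. Set F = ∅. For each edge e in turn that is neither small nor active, do the following.

   Add e to F. If F now contains a cycle, move to the minimizer of Φ_α on the line of that cycle, and then delete all small edges from F.

3. While γ > 4αm²δ, make a step on the cycle given by (5) with W = 2α and w_j = g_j(x_j)/|d_j|. (Take w_j = 0 if d_j = 0.)

4. While ψ > 8m⁴δ, make a step on the cycle given by (5) with W = 1, w_j = 1 for j in Z, and w_j = 0 otherwise.

5. Go to Stage 1.

**Theorem 2** *Suppose that (PP) has a minimizer x\* and that the costs are non-degenerate. Let β be the number of bounds with positive distance. From any starting flow, the algorithm reaches x\* in at most*

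$$2m+230\,\beta\ln m$$

*steps. This is O(m log m) in general, and O(m + n log m) if all capacities are infinite.*

**Proof.** We first analyze one round, and then add over all rounds.

*Stage 2.* We claim that, before each edge e is added, the following hold:

- F is a forest with no small or active edge;
- every edge outside F has |d_j| ≤ Δ.

This is true at the start. Suppose that it holds before e is added. Every cycle has an edge outside F, so (2) gives ‖d‖ ≤ mΔ.

If F + e is a forest, the claim continues to hold. Otherwise F + e contains exactly one cycle C, up to direction. By (4), the minimizer on the line of C has ‖d‖ ≤ 2mΔ. At this point some edge j of C is at a bound, whose distance is therefore at most 2mΔ. Since j is not active, the distance is at most δ.

Thus j is small after the move, although it was not small before. In particular the move is a genuine step, and we *charge* it to this bound. Deleting the small edges makes F a forest again. The deleted edges have |d_j| ≤ δ, and the flow outside C is unchanged. This proves the claim.

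At the end of Stage 2 we therefore have ‖d‖ ≤ mΔ, and every edge that is not small is either active or in F. So the set H of statement (5) becomes a forest after at most k edges are deleted. Stages 3 and 4 change only edges of H, so H never gains an edge and keeps this property. By (4), the inequality ‖d‖ ≤ mΔ also persists.

*Stage 3.* The weights lie in [0, 2α] and D = γ, so (5) applies. Let C be the chosen cycle and ω its width. For j in C, convexity gives

$$g_j(x_j+\omega p_j)\le\Bigl(1-\frac{\omega}{|d_j|}\Bigr)g_j(x_j)=g_j(x_j)-\omega w_j .$$

A move of length ω would therefore reduce γ by at least ω w(C) ≥ γ/(2k). The exact step reduces it by at least as much.

At the start of the stage γ ≤ 2αm²Δ, which is 4m⁵ times the stopping value. Hence the stage makes at most 2k ln(4m⁵) + 1 steps.

*Stage 4.* Here D = ψ, so (5) applies again. The chosen cycle satisfies ω|C ∩ Z| ≥ ψ/(2k). Since k ≤ m, and γ has not increased since Stage 3 ended,

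$$\omega\ \ge\ \frac{\psi}{2m^2}\ >\ 4m^2\delta\ \ge\ \frac{\gamma}{\alpha}.$$

Let λ ≥ ω be the minimum of |d_j| over C ∩ Z. After a move of length λ, an edge of Z is at its optimal value, which is one of its bounds. So the slope rises by at least α there.

Suppose that the step had length Θ > λ. The slope would be negative just after λ, and hence less than −α on the whole interval (0, λ). Then Φ_α would fall by more than αλ > γ, which is impossible.

Therefore ω ≤ Θ ≤ λ, and no edge of Z passes its optimal value. It follows that ψ falls by Θ|C ∩ Z| ≥ ψ/(2k).

At the start of the stage ψ ≤ m²Δ, and the stopping value is 8m⁴δ = Δ/m. Hence the stage makes at most 6k ln m + 1 steps. By (3), the round ends with ‖d‖ ≤ Δ/m.

We now count the steps over all rounds. There are two kinds.

1. *Steps in Stage 2.*

   No stage of the algorithm changes the flow on an edge that is currently small. Suppose that a step is charged to a bound of edge j with distance ρ. Then |d_j| = ρ after that step, so x_j cannot change again until a round with δ < ρ. Since δ decreases from round to round, the bound cannot be charged in that round or in any later one. Each bound is thus charged at most once, and there are at most 2m steps of this kind.

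2. *Steps in Stages 3 and 4.*

   If k = 0, statement (5) shows that neither loop is entered. If k ≥ 1, then since m ≥ 2 the round has at most

   $$2k\ln(4m^5)+6k\ln m+2\ \le\ 23\,k\ln m$$

   such steps.

   A bound with distance ρ is active only if ρ > 0 and ρ/(2m) ≤ Δ < 8m⁵ρ. The ends of this interval have ratio 16m⁶ ≤ m¹⁰, and Δ is divided by at least m in each round. Hence the bound is active in at most ten rounds. The sum of k over all rounds is therefore at most 10β, and there are at most 230β ln m steps of this kind.

Every round changes ‖d‖ and so contains a step. The algorithm therefore stops, and it does so with d = 0.

Finally, β ≤ 2m. If all capacities are infinite, then β is the number of edges outside Z. By (3) these edges form a forest, so β ≤ n − 1. □

The theorem is nearly best possible on every graph. By (4), x* is the only minimizer. A run from x to x* expresses x − x* as a combination of the cycles it uses. The cycle space has dimension m − n + 1, and only finitely many of its proper subspaces are spanned by cycles. So almost every starting flow needs at least m − n + 1 steps. In particular, the optimal order is exactly m for uncapacitated networks with m ≥ n log m.

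The run also respects the restriction in §4 of [7], that an edge at a bound may move only into its feasible range, provided that x* is feasible for (NFP). In Stage 2, no edge of the cycle is at a bound when the step begins, since such an edge would be small or active. In Stages 3 and 4, every edge of the cycle starts by moving towards x*_j.

We next consider degenerate costs.

**Corollary** *Let c be any cost vector for which (PP) has a minimizer. From any flow, a minimizer can be reached in O(m log m) moves, or O(m + n log m) moves if all capacities are infinite. Each move goes to a minimizer of Φ_α on the line of a cycle and ends with an edge of that cycle at a bound.*

**Proof.** The cost vectors for which (PP) is bounded form a convex set. This set contains the open box 0 < c_j < α, so the non-degenerate vectors are dense in it. Choose such a vector c′ so close to c that every non-zero number cp + iα, with p a cycle and |i| ≤ m, keeps its sign when c is replaced by c′.

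Run the algorithm for c′. A slope that is positive for c′ is non-negative for c. Hence each step ends at a minimizer on its line for c as well. At the final flow no cycle has negative slope for c, so by (1) and convexity that flow is optimal. □

These moves are slightly more general than the steps of Section 2. A move may leave Φ_α unchanged, and it may end at the far end of an interval of minimizers.

Apart from the estimate β ≤ n − 1, the proofs use only statement (1) and the fact that cycle vectors have entries 0 and ±1. The O(m log m) bounds therefore hold for every totally unimodular matrix with m columns. One replaces cycles by circuits and forests by independent sets of columns.

## 5. General Linear Programs

Now let A be any real r × m matrix of rank r ≥ 1, with m > r, and let

$$P=\{x: Ax=b,\ x\ge 0\}.$$

A *circuit* is a non-zero solution of Az = 0 with minimal support. The *circuit imbalance* κ is the largest ratio |z_i/z_j| of two non-zero entries of a circuit. Statement (1) holds with circuits in place of cycles [13].

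We treat only the case α = ∞, in which the iterates remain feasible. A step then moves along a circuit by the largest feasible amount, and this amount must be positive. A sequence of such steps is a *circuit walk*. The *circuit diameter* of P is the least L such that every vertex can be reached from every other by a circuit walk with at most L steps.

Since no variable can now pass its bound, a weighting of the active variables can replace Stage 2.

**Theorem 3** *Let x\* be a vertex of P with basis B, and let N be the set of non-basic indices. From any point of P there is a circuit walk to x\*, in which no variable of N increases, with at most*

$$m+r\bigl(3+4\ln(m\kappa)\bigr)$$

*steps. From a vertex, r(5 + 4 ln(2rκ)) steps suffice. In particular, this number bounds the circuit diameter of P.*

**Proof.** Let x ≠ x* be the current point, and put ψ = Σ_{j∈N} x_j. By (1) we can write x* − x = Σ z^i, where there are at most m circuits z^i and each agrees in sign with x* − x.

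Put ψ_i = −Σ_{j∈N} z^i_j. The columns of B are independent, so every circuit has a non-zero entry in N. All such entries of z^i are negative. Hence ψ_i > 0 and Σ ψ_i = ψ. Also ‖z^i‖ ≤ κψ_i, and so every point of P satisfies

$$\|x-x^*\|\le\kappa\psi. \tag{*}$$

Call z^i *large* if ψ_i ≥ ψ/(2m). The large circuits account for at least ψ/2. Each of them has an entry of magnitude at least ψ/(2m²), so all its non-zero entries have magnitude at least

$$\delta=\frac{\psi}{2m^2\kappa}.$$

Call an index j *active* if δ ≤ x*_j ≤ κψ, and let k be the number of active indices. All of them lie in B. Define

$$\ell_i=\sum_{j\ \text{active},\ z^i_j<0}\frac{|z^i_j|}{x_j}.$$

If z^i_j < 0 for some i, then Σ_i |z^i_j| = x_j − x*_j ≤ x_j. Thus Σ ℓ_i ≤ k, and some large circuit satisfies

$$\ell_i\le \frac{2k\,\psi_i}{\psi}.$$

We make a step on this circuit, to x + Θz^i. Since x + z^i is feasible, Θ ≥ 1. Since z^i has a negative entry, Θ is finite. No variable of N increases, and ψ falls by Θψ_i. In particular δ decreases along the walk.

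The step ends when some decreasing variable x_j reaches zero. Applying (*) at the new point gives x*_j ≤ κψ. There are two cases.

1. x*_j < δ.

   Charge the step to j. Afterwards |x_j − x*_j| = x*_j. The next circuit that changes x_j has an entry there of magnitude at most x*_j. That circuit is large, so by then δ ≤ x*_j, and this remains true from then on. Hence j is never charged again in this case. There are at most m such steps.

2. j is active.

   Then Θℓ_i ≥ 1, so Θψ_i ≥ ψ/(2k). The step multiplies ψ by at most exp(−1/(2k)). Charge 1/k to each active index.

   An index h is active only while x*_h/κ ≤ ψ ≤ 2m²κx*_h. Its charges, excluding the last, therefore add up to at most 2 ln(2m²κ²). The last is at most 1. So its total is less than 3 + 4 ln(mκ). Only the r indices of B are ever charged in this way.

The walk can be continued until x = x*, so this proves the first bound.

If the starting point is a vertex, delete all columns outside its support and B. At most 2r columns remain. A circuit of the remaining matrix, extended by zeros, is a circuit of A, and the maximal step lengths are unchanged. The first bound then gives the second. □

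If x* minimizes cx over P, choose B to be an optimal basis for x*. The reduced costs on N are non-negative, so cx never increases along the walk. Thus the bound holds for monotone walks. Circuit walks are unaffected by positive scaling of the columns, so κ may be replaced by its infimum over all such scalings.

Theorem 3 improves the bound of [10] whenever log κ = o(r log r). It gives O(r log r) for totally unimodular matrices, and more generally for integer matrices whose subdeterminants are polynomially bounded in r. The r-dimensional cube, written as x_i + s_i = 1 with x, s ≥ 0, has κ = 1 and circuit diameter r. For these classes, therefore, only the logarithmic factor remains in question.
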